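# Dimension-Free Regret and Approximation Schemes for Location Problems in the Trace Norm

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study location problems for Hermitian $d\times d$ matrices, where distances are measured in the trace norm and the facilities are restricted to closed convex sets. We construct a deterministic online rule for the Fermat–Torricelli problem. If the demand points and the comparison point lie in a given unit ball, its regret after $T$ demands is $O(\sqrt T\log^2T)$, independently of $d$ and of the constraint set. This is optimal up to the logarithmic factor. We deduce an algorithm for nonlinear minimax location problems with set-up costs and $k$ facilities, in which distances are relaxed by a factor $1+\varepsilon$. We also obtain $(1+\varepsilon)$-approximations for $k$-center, $k$-median and $k$-means clustering of $n$ quantum states in trace distance, in time $\exp(\widetilde O(k/\varepsilon^2))\operatorname{poly}(n,d)$. The last two schemes are randomized. Running times refer to real arithmetic with spectral decompositions and a nearest point oracle for the constraint sets, which is explicit for quantum states.

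**Key words:** Nonlinear Minimax Location Problems, Fermat–Torricelli Problem, Trace Norm, Gauges, Regret, Approximation Schemes.

## 1 Introduction

Wanka and Wilfer [17] describe the solutions of geometrically constrained nonlinear minimax location problems by a system of dual forces. The demand points exert the forces, and a normal vector of the constraint set balances their resultant. In the unconstrained Euclidean case the forces also supply weights for which the minimax solution solves a Fermat–Torricelli problem [17, Remark 4.2].

The dimension plays no role in these optimality conditions. We ask whether an almost balanced system of forces can also be *constructed* in a number of steps independent of the dimension, even when an adversary presents the demand points. This is the property that allows one to pass from one facility to several.

For the Euclidean norm the answer is positive. Bădoiu, Har-Peled and Indyk [4] used this to approximate the $k$-center problem in time $C(k,\varepsilon)\operatorname{poly}(n,d)$. Weights were treated in [14] and minisum objectives in [13]. Abbasi et al. [1] reduced all monotone norm objectives to a game of the above kind.

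For general norms the answer is negative [5]. The general dimension-free tools need geometric assumptions, namely nontrivial type for approximate Helly theorems [11] and a uniformly convex renorming for mirror descent [15]. The trace class, whose norm is the standard distance between quantum states, has neither. Matrix multiplicative weights and related methods [2, 12, 16] give regret $O(\sqrt{T\log d})$, and for linear losses the factor $\sqrt{\log d}$ is necessary [7]. Combined with the branching of [4], this bound leads to running times containing the factor $d^{O(k\log k/\varepsilon^2)}$.

We show that for distances the dependence on $d$ can be removed, for every closed convex constraint set (Theorem 3.1). This gives approximation schemes in which the degree of the polynomial depends neither on $k$ nor on $\varepsilon$ (Theorems 4.1 and 4.2, in the model of Section 2.1). To our knowledge, neither the regret bound nor such schemes were known for the trace norm.

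The difficulty is that the resultant of the forces may be large in operator norm, and need not commute with the normal vectors. We cut it down by a compression obtained from a Stein equation, and repeat this along a dyadic partition of time.

Several ingredients are borrowed. The exponential potential is that of [2, 16], the treatment of constraints by nearest points comes from [9], and the addition of strategies from [8]. The compression was suggested by quasicentral approximate units [3]. The reductions in Section 4 follow [1, 4] and are proved here for completeness.

Section 2 collects the tools. Section 3 proves the regret bound, and Section 4 applies it to problems with several facilities.

## 2 Preliminaries

### 2.1 Elements of matrix analysis

Let $\mathcal H$ be the real space of Hermitian $d\times d$ matrices, with $\langle a,b\rangle=\operatorname{tr}(ab)$, trace norm $\|\cdot\|_1$, operator norm $\|\cdot\|_\infty$ and semidefinite order $\preceq$. Scalars are identified with multiples of the identity. We write $z=z_+-z_-$ and $|z|=z_++z_-$ for the positive and negative parts and the modulus.

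We use the following standard facts (see [6]). On positive definite matrices, the logarithm preserves $\preceq$ and inversion reverses it. For $a,b\in\mathcal H$ and $P,Q\succ0$, the inequalities of Golden–Thompson and Klein state that

$$\operatorname{tr}e^{a+b}\le\langle e^a,e^b\rangle,\qquad \langle P,\log Q-\log P\rangle\le\operatorname{tr}Q-\operatorname{tr}P .$$

Finally, $(a_1+\dots+a_l)^2\preceq l(a_1^2+\dots+a_l^2)$ for $a_i\in\mathcal H$.

Let $S\subseteq\mathcal H$ be non-empty, closed and convex, and let $y\in\mathcal H$. If $x\in S$ is nearest to $y$ in trace norm, the optimality condition provides $\nu\in\mathcal H$ with

$$\|\nu\|_\infty\le1,\qquad\langle\nu,y-x\rangle=\|y-x\|_1,\qquad\langle\nu,x'-x\rangle\le0\quad\forall x'\in S.\tag{1}$$

A *nearest point oracle* for $S$ returns such a pair $(x,\nu)$. We count oracle calls and operations on real numbers, including $\exp$ and $\log$. A spectral decomposition is charged $O(d^3)$ operations. We do not analyse bit complexity.

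**Example 2.1.** Let $S=\{x\succeq0:\operatorname{tr}x=1\}$ be the set of quantum states. If $\operatorname{tr}y_+\ge1$, then (1) holds with $x=y_+/\operatorname{tr}y_+$ and $\nu=\operatorname{sgn}y$. Otherwise it holds with $x=y_++(1-\operatorname{tr}y_+)/d$ and $\nu=-1$.

For $m\in\mathcal H$ with $\|m\|_\infty<1$ define

$$\gamma_m(z):=\|z\|_1-\langle m,z\rangle,\qquad \mathcal L_m(E):=\sum_{i=0}^\infty m^iEm^i .$$

The function $\gamma_m$ is a gauge with $\gamma_m\le2\|\cdot\|_1$. The map $\mathcal L_m$ is self-adjoint and preserves positivity, and $\operatorname{tr}\mathcal L_m(E)\le\operatorname{tr}E/(1-\|m\|_\infty^2)$ for $E\succeq0$. It is computed by entrywise division in an eigenbasis of $m$.

**Lemma 2.1.** *(compression) Let $E\succeq0$, $c=\mathcal L_m(E)$ and $K=(1+c)^{-1}$. Then*

*(i) $\gamma_m(KzK)\le\gamma_m(z)$ for all $z\in\mathcal H$,*

*(ii) $K^2\preceq(1+E)^{-1}$ and $(1-K)^2\preceq c$,*

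*(iii) $\|KqK-q\|_1\le\kappa+\langle|q|,c\rangle/\kappa$ for all $\kappa>0$ and $q\in\mathcal H$ with $\|q\|_1\le1$.*

**Proof.** The matrix $c$ solves the Stein equation $c-mcm=E$. Hence, for either sign,

$$(1+c)(1\mp m)(1+c)-(1\mp m)=E+(1\mp m)c(1\mp m)+c(1\mp m)c\succeq0,$$

so $K(1\mp m)K\preceq1\mp m$. By sublinearity,

$$\begin{aligned}\gamma_m(KzK)&\le\langle K(1-m)K,z_+\rangle+\langle K(1+m)K,z_-\rangle\\&\le\langle1-m,z_+\rangle+\langle1+m,z_-\rangle=\gamma_m(z).\end{aligned}$$

This proves (i). Since $c\succeq E$, we have $K^2\preceq K\preceq(1+E)^{-1}$. Also $(1-K)^2=c^2(1+c)^{-2}\preceq c$, which proves (ii).

Part (iii) is a form of the gentle measurement lemma [18]. From $KqK-q=(K-1)qK+q(K-1)$ and the Cauchy–Schwarz inequality we get

$$\|KqK-q\|_1\le2\|(1-K)q\|_1\le2\langle|q|,(1-K)^2\rangle^{1/2}\le\kappa+\langle|q|,c\rangle/\kappa.\qquad\square$$

### 2.2 Betting strategies

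In round $t$, a *strategy* names a bet $b_t\in\mathcal H$, using only information from earlier rounds. Then a matrix $u_t\in\mathcal H$ with $\|u_t\|_\infty\le1$ is revealed. For a block of consecutive rounds we put

$$G=\sum_tu_t,\qquad\Gamma=\sum_t\langle b_t,u_t\rangle,$$

and call $\Gamma$ the *gain*. All guarantees below hold for every sequence $(u_t)$. Several strategies can therefore be run simultaneously by adding their bets, and their gains add up.

The next two lemmas control $G$ up to an exceptional matrix $E$. The gain pays for the size of $E$, measured against a matrix $\Omega\succeq0$ that is known at the start of the block.

**Lemma 2.2.** *Let $\Omega\succeq0$ and $\lambda\ge1$. There is a strategy for $\ell$ rounds which ends with a matrix $E\succeq0$ such that*

$$\pm G\preceq2\sqrt{\lambda\ell}+E,\qquad\langle\Omega,E\rangle\le\Gamma+2\sqrt\ell\,e^{-\lambda}(1+\operatorname{tr}\Omega).$$

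**Proof.** Put $\eta=\sqrt{\lambda/\ell}$. If $\eta>1/2$, then $\|G\|_\infty\le\ell<2\sqrt{\lambda\ell}$, so zero bets and $E=0$ suffice. Otherwise set

$$P=\frac{\Omega+1/d}{\eta},\qquad W_t=\exp\Big(\log P-\lambda+\eta\sum_{i\le t}u_i-\eta^2t\Big),$$

and bet $\eta W_{t-1}$ in round $t$. Since $e^{a-a^2}\le1+a$ for $|a|\le1/2$, the Golden–Thompson inequality gives $\operatorname{tr}W_t\le\langle W_{t-1},1+\eta u_t\rangle$. Thus the gain $\Gamma_+$ of these bets satisfies $\operatorname{tr}W_\ell\le\operatorname{tr}W_0+\Gamma_+$.

Let $E_+=\eta^{-1}\big(\log(P+W_\ell)-\log P\big)\succeq0$. From $\log W_\ell\preceq\log(P+W_\ell)$ we obtain

$$G\preceq\eta\ell+\lambda/\eta+E_+=2\sqrt{\lambda\ell}+E_+ .$$

By Klein's inequality,

$$\langle\Omega,E_+\rangle\le\langle P,\eta E_+\rangle\le\operatorname{tr}W_\ell\le\Gamma_++\sqrt\ell\,e^{-\lambda}(1+\operatorname{tr}\Omega).$$

Apply the same construction to $(-u_t)$, reverse the sign of its bets, and add the two strategies and their exceptional matrices. $\square$

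We also need a bound on $G^2$. It does not follow by squaring, because $G$ and $E$ need not commute.

**Lemma 2.3.** *Let $\Omega\succeq0$, $\lambda\ge1$, $J\ge1$ and $\ell=2^j$ with $0\le j\le J$. There is a strategy for $\ell$ rounds which ends with a matrix $E\succeq0$ such that*

$$G^2\preceq9J^2\lambda\ell+E,\qquad\langle\Omega,E\rangle\le\Gamma+\ell^4e^{-\lambda}(1+\operatorname{tr}\Omega).$$

**Proof.** If $\ell\le9J^2\lambda$, zero bets and $E=0$ suffice. So let $\ell>9J^2\lambda$.

Consider a dyadic subblock $I$ of length $2^{i+1}$, and let $G_1,G_2$ be the sums over its two halves. Put $\sigma=2\sqrt{\lambda2^i}$ and $a=J\sigma$. On the second half we run the strategy of Lemma 2.2 with

$$\Omega_I=3\big(a\Omega+G_1\Omega G_1/a\big),$$

which is known by then. We obtain $E_I\succeq0$ with $\pm G_2\preceq P:=\sigma+E_I$. Adding the two inequalities $(a\pm G_1)(P\mp G_2)(a\pm G_1)\succeq0$ gives

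$$G_1G_2+G_2G_1\preceq aP+G_1PG_1/a .$$

With $F_I=aE_I+G_1E_IG_1/a\succeq0$, it follows that

$$(G_1+G_2)^2\preceq(1+1/J)(G_1^2+G_2^2)+J\sigma^2+F_I .\tag{2}$$

We run these strategies for all $I$ simultaneously. Let $Q_i$ be the sum of the squared block sums over the dyadic subblocks of length $2^i$. Then $Q_0\preceq\ell$, and (2) yields

$$Q_{i+1}\preceq(1+1/J)Q_i+2J\lambda\ell+\sum_{|I|=2^{i+1}}F_I .$$

Since $(1+1/J)^j\le3$, we get $G^2=Q_j\preceq9J^2\lambda\ell+E$ with $E=3\sum_IF_I$. Moreover, $\langle\Omega,E\rangle=\sum_I\langle\Omega_I,E_I\rangle$.

From $2\le a\le\ell$, $\|G_1\|_\infty\le\ell/2$ and $\ell>9$ we obtain $\operatorname{tr}\Omega_I\le\ell^2\operatorname{tr}\Omega$. There are fewer than $\ell$ blocks $I$, and $2\sqrt\ell\le\ell$. Summing the estimates of Lemma 2.2 completes the proof. $\square$

## 3 Regret bounds for geometrically constrained Fermat–Torricelli problems

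### 3.1 Compression of the resultant force

Fix $T=2^J$ with $J\ge1$. Suppose that in round $t$, after the bet, a number $w_t$ and matrices $p_t,g_t,\nu_t\in\mathcal H$ are revealed, with

$$0\le w_t\le1,\qquad w_t\|p_t\|_1\le1,\qquad\|g_t\|_\infty\le1,\qquad\|\nu_t\|_\infty\le1 .$$

In the application, $g_t$ is the force of the demand point $p_t$ and $\nu_t$ is a normal vector of $S$. Put

$$u_t=\frac{w_t}2(g_t+\nu_t),\qquad\psi_t(x)=\frac{w_t}2\Big(\|x-p_t\|_1+\langle g_t,p_t\rangle+\langle\nu_t,x\rangle\Big).$$

Then $\|u_t\|_\infty\le1$ and $\psi_t(x)\ge\langle u_t,x\rangle$ for all $x$. Hence $\sum_t\psi_t$ has a linear minorant whose slope is the resultant $G$. The norm of $G$ may be of order $T$. We replace $G$ by a slope $R$ of much smaller norm.

**Proposition 3.1.** *Let $0\le j\le J$ and $\Omega\succeq0$ with $\operatorname{tr}\Omega\le T^{9(J-j)}$. There is a strategy for a block of $2^j$ rounds which ends with a matrix $R\in\mathcal H$ such that*

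*(i) $\|R\|_\infty\le\min\{2^j,\ 156J^22^{j/2}\}$,*

*(ii) for all $x\in\mathcal H$,*

$$\Gamma+\sum_t\psi_t(x)\ge\langle R,x\rangle+\langle\Omega,(R-G)^2\rangle-e_j(x),\qquad e_j(x):=\frac{j2^{j-1}\|x\|_1+2^j-1}{T}.$$

**Proof.** We use induction on $j$. For $j=0$, bet zero and take $R=G=u_t$.

Assume the statement for some $j<J$, and let $\operatorname{tr}\Omega\le\Lambda:=T^{9(J-j-1)}$. Split a block of length $2^{j+1}$ into halves $I_1,I_2$ of length $\ell=2^j$. Denote the sums of $u_t$ and $\psi_t$ over $I_i$ by $G_i$ and $\Psi_i$. Put $s=12J^2\sqrt\ell$ and $\tau=13s$.

*The strategy.* On $I_1$ run the strategy of level $j$ with the matrix $3\Omega$. Call its output $R_1$ and its gain $\Gamma_1$. Then define

$$m=-\Big(1-\frac1T\Big)\frac{\sum_{t\in I_1}w_t\nu_t}{\sum_{t\in I_1}w_t},\qquad A=\sum_{t\in I_1}w_t|p_t|,$$

with $m=0$ if these weights all vanish, and

$$B=T^2A+6T^2\Omega+6R_1\Omega R_1,\qquad\Omega'=\mathcal L_m(B).$$

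We have $\operatorname{tr}B\le13T^3\Lambda$ and $1-\|m\|_\infty^2\ge1/T$, so $\operatorname{tr}\Omega'\le13T^4\Lambda$. Both $\operatorname{tr}(3\Omega+2\Omega')$ and $1+\operatorname{tr}(2\Omega')$ are therefore at most $29T^4\Lambda\le T^{9(J-j)}$.

On $I_2$ we run two strategies simultaneously. The first is the strategy of level $j$ with the matrix $3\Omega+2\Omega'$. It has output $R_2$ and gain $\Gamma_2$. The second is the strategy of Lemma 2.3 with the matrix $2\Omega'$ and $\lambda=16J^2$. Since $T^{4+9J}e^{-16J^2}\le T^{4-7J}\le1/(2T)$, its output $E_0$ and gain $\Gamma_3$ satisfy

$$G_2^2\preceq s^2+E_0,\qquad\Gamma_3\ge\langle2\Omega',E_0\rangle-\frac1{2T}.\tag{3}$$

At the end of the block set

$$E=2E_0+2(R_2-G_2)^2,\qquad c=\mathcal L_m(E),\qquad K=(1+c)^{-1},\qquad R=KR_1K+R_2 .$$

*Proof of (i).* The bound $\|R\|_\infty\le2^{j+1}$ is clear. By (3),

$$R_2^2\preceq2G_2^2+2(R_2-G_2)^2\preceq2s^2+E,$$

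so $4s^2+R_2^2\preceq6s^2(1+E)$. For real $a\in[0,\tau]$ we have

$$a-\frac{\tau a^2}{4s^2+a^2}\le\frac{4s^2a}{4s^2+a^2}\le s .$$

Applying this to the eigenvalues of $|R_2|$ gives

$$|R_2|\preceq s+\tau-4s^2\tau(4s^2+R_2^2)^{-1}\preceq s+\tau-\tfrac23\tau(1+E)^{-1}.$$

By Lemma 2.1(ii), $\pm KR_1K\preceq\tau K^2\preceq\tau(1+E)^{-1}$. Adding the last two estimates yields

$$\|R\|_\infty\le s+\tfrac43\tau=\tfrac{55}3s\le\sqrt2\,\tau,$$

as required.

*Proof of (ii).* By the choice of $m$,

$$\Psi_1(x)=\frac12\sum_{t\in I_1}w_t\gamma_m(x-p_t)+\frac1{2T}\sum_{t\in I_1}w_t\langle\nu_t,x\rangle+\text{const}.$$

Lemma 2.1(i) and sublinearity give

$$\gamma_m(KxK-p_t)\le\gamma_m(x-p_t)+2\|Kp_tK-p_t\|_1 .$$

We apply Lemma 2.1(iii) with $q=w_tp_t$ and $\kappa=T^{-2}$. Using $\ell\le T/2$ and $\|KxK\|_1\le\|x\|_1$, we obtain

$$\Psi_1(x)\ge\Psi_1(KxK)-\langle T^2A,c\rangle-\frac1{2T}-\frac\ell T\|x\|_1.\tag{4}$$

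The induction hypothesis, used at $KxK$ on $I_1$ and at $x$ on $I_2$, gives

$$\begin{aligned}\Gamma_1+\Psi_1(KxK)&\ge\langle KR_1K,x\rangle+\langle3\Omega,(R_1-G_1)^2\rangle-e_j(x),\\ \Gamma_2+\Psi_2(x)&\ge\langle R_2,x\rangle+\langle3\Omega+2\Omega',(R_2-G_2)^2\rangle-e_j(x).\end{aligned}\tag{5}$$

Now add (4), (5) and the second inequality of (3). The terms containing $\Omega'$ add up to $\langle\Omega',E\rangle=\langle B,c\rangle$. The error terms add up to $2e_j(x)+(\ell\|x\|_1+1)/T=e_{j+1}(x)$. Thus

$$\begin{aligned}\Gamma+\Psi_1(x)+\Psi_2(x)\ge{}&\langle R,x\rangle-e_{j+1}(x)\\&+3\big\langle\Omega,\ 2T^2c+2R_1cR_1+(R_1-G_1)^2+(R_2-G_2)^2\big\rangle.\end{aligned}\tag{6}$$

The Hermitian matrix $D:=KR_1K-R_1$ equals $KR_1(K-1)+(K-1)R_1$. Hence

$$D^2=D^*D\preceq2T^2(1-K)^2+2R_1(1-K)^2R_1\preceq2T^2c+2R_1cR_1 .$$

Since $R-G=D+(R_1-G_1)+(R_2-G_2)$, the last term of (6) is at least $\langle\Omega,(R-G)^2\rangle$. $\square$

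**Geometrical Interpretation.** The bets on the second half make its resultant small on the part of the space that matters to the demand points of the first half, or else earn enough to pay for the failure. Where the second resultant is large, the first can thus be switched off at little cost. The Stein equation makes this switch compatible with the normal vectors. When the length of the block doubles, the bound on the resultant is therefore multiplied by $4/3<\sqrt2$, apart from an additive term.

### 3.2 The online location rule

In round $t$ a location $x_t\in S$ must be chosen. Afterwards a demand point $p_t\in\mathcal H$ and a weight $w_t\in[0,1]$ are revealed. They may depend on $x_t$.

**Theorem 3.1.** *(dimension-free regret) Let $S\subseteq\mathcal H$ be non-empty, closed and convex. Let $o\in\mathcal H$, $\rho>0$ and $T=2^J$ with $J\ge1$. There is a deterministic rule such that, whenever $w_t\|p_t-o\|_1\le\rho$ for all $t$,*

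$$\sum_{t=1}^Tw_t\|x_t-p_t\|_1\le\sum_{t=1}^Tw_t\|x-p_t\|_1+313J^2\sqrt T\,\|x-o\|_1+2\rho\qquad\forall x\in S.$$

*Each round takes one call of a nearest point oracle for $S$ and $O(J^2d^3)$ operations.*

**Proof.** After translating and scaling we may assume $o=0$ and $\rho=1$. Run the strategy of Proposition 3.1 with $j=J$ and $\Omega=0$. Given its bet $b_t$, let $(x_t,\nu_t)$ satisfy (1) for $y=-b_t$, and choose the location $x_t$. Once $p_t$ is known, put $g_t=\operatorname{sgn}(x_t-p_t)$.

By (1), $\langle g_t+\nu_t,-b_t-x_t\rangle\ge0$, so $-\langle u_t,x_t\rangle\ge\langle u_t,b_t\rangle$. For $x\in S$ it follows that

$$\begin{aligned}\frac{w_t}2\big(\|x-p_t\|_1-\|x_t-p_t\|_1\big)&\ge\frac{w_t}2\big(\|x-p_t\|_1-\langle g_t,x_t-p_t\rangle+\langle\nu_t,x-x_t\rangle\big)\\&=\psi_t(x)-\langle u_t,x_t\rangle\\&\ge\psi_t(x)+\langle u_t,b_t\rangle .\end{aligned}$$

By Proposition 3.1, the sum of the right-hand sides is at least $-(156J^2\sqrt T+J/2)\|x\|_1-1$. This proves the inequality.

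In any round at most $J$ copies of the strategy of Lemma 2.3 are active, each with at most $J$ active copies of the strategy of Lemma 2.2. Starting, updating or finishing one of the latter costs $O(d^3)$. So does each of the $O(J)$ constructions of $\Omega'$ or $R$ in that round. $\square$

**Remark 3.1.** Other horizons are handled by appending rounds of weight zero. The order $\sqrt T$ is necessary even for $d=1$ and $S=\mathbb R$. Indeed, let the $p_t$ be independent random signs with unit weights. Every rule has expected cost at least $T$, whereas the better of the points $\pm1$ has cost $T-|\sum_tp_t|$. Comparing second and fourth moments gives

$$\mathbb E\Big|\sum_{t=1}^Tp_t\Big|\ge\sqrt{T/3}.\tag{7}$$

We do not know whether regret $O(\sqrt T)$, with no logarithmic factor, is attainable for all $S$ and $d$ when the demand points and the comparison point lie in a unit ball.

**Remark 3.2.** The map $X\mapsto\frac12\begin{pmatrix}0&X\\X^*&0\end{pmatrix}$ embeds rectangular matrices with the nuclear norm isometrically into Hermitian matrices. Since $S$ is arbitrary, the regret bound also holds for the nuclear norm and on all its subspaces.

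## 4 Approximation schemes for location problems with several facilities

Throughout this section let $0<\varepsilon\le1$. Let $T(\varepsilon)=2^J$ be the least power of two with $J\ge1$ and $\varepsilon2^{J/2}>632J^2$. For $\Delta\ge1$ put

$$N(\varepsilon,\Delta)=\lfloor1+\log_2\Delta\rfloor\,T(\varepsilon)=O\big(\varepsilon^{-2}\log^4(2/\varepsilon)\log(2\Delta)\big).$$

We are given demand points $p_1,\dots,p_n\in\mathcal H$ and non-empty closed convex sets $S_1,\dots,S_k$ with nearest point oracles. For facilities $x_j\in S_j$ we write $\delta_i=\min_j\|x_j-p_i\|_1$.

### 4.1 Nonlinear minimax location problems with set-up costs

A *server* for a set $S$ maintains a location $x\in S$, which is initially arbitrary. It receives *requests* $(p,r)$ with $r>0$ and $\|x-p\|_1\ge(1+\varepsilon)r$, and works in epochs.

The first request opens an epoch. When a request $(o,r_0)$ opens an epoch, the server starts the rule of Theorem 3.1 with this $o$, with $\rho=3r_0/2$ and with $T=T(\varepsilon)$. Its location is always the one proposed for the next round. A later request $(p,r)$ with $r\ge r_0/2$ is passed to the rule with weight $r_0/(2r)$. A request with $r<r_0/2$ opens a new epoch. The server *fails* if $T$ requests are passed to the rule in one epoch.

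The formulas defining the rule make sense for all data, so the server is well defined until it fails.

**Lemma 4.1.** *Suppose that some $x^*\in S$ satisfies $\|x^*-p\|_1\le r$ for all requests $(p,r)$, and that the ratio of any two requested radii is at most $\Delta$. Then the server does not fail and receives at most $N(\varepsilon,\Delta)$ requests.*

**Proof.** A request passed to the rule satisfies

$$\frac{r_0}{2r}\|p-o\|_1\le\frac{r_0(r+r_0)}{2r}\le\rho,$$

and it contributes at least $\varepsilon r_0/2$ to the regret against $x^*$. After $T$ such requests in one epoch, Theorem 3.1 would give

$$T\varepsilon r_0/2\le313J^2\sqrt T\,r_0+3r_0\le316J^2\sqrt T\,r_0,$$

contrary to the choice of $T$. So an epoch contains at most $T$ requests, including the opening one. The opening radius is more than halved from one epoch to the next, so there are at most $1+\log_2\Delta$ epochs. $\square$

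**Remark 4.1.** The exponent of $\varepsilon$ is optimal for any server, even if $S=\mathcal H$ and $\Delta=1$. Let $l\le1/(3\varepsilon^2)$ be odd, $n=9l^2$ and $p_i=2^{-n}\operatorname{diag}(\omega_i:\omega\in\{\pm1\}^n)$. By (7), any $l$ of these points lie within $r=1-1/\sqrt{3l}$ of their entrywise majority.

Given $x\in\mathcal H$, let $\xi(\omega)$ be the diagonal of $2^nx$, truncated to $[-1,1]$. Then $\|x-p_i\|_1\ge1-\mathbb E(\xi\omega_i)$. By Bessel's inequality, this is at least $1-1/(3l)\ge(1+\varepsilon)r$ for some $i$. Hence $l$ simultaneously satisfiable requests can be forced.

**Theorem 4.1.** *(prescribed radii) Let $r_1,\dots,r_n>0$ and $N=N(\varepsilon,3/\varepsilon)$. There is a deterministic algorithm which either finds $x_j\in S_j$ with $\delta_i\le(1+\varepsilon)r_i$ for all $i$, or correctly reports that no feasible facilities satisfy $\delta_i\le r_i$ for all $i$. It takes at most $(kN+1)k^{kN}$ steps, each with at most $k$ oracle calls and $O\big(k(n+\log^2(2/\varepsilon))d^3\big)$ operations.*

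**Proof.** Use one server for each $S_j$. If $\delta_i\le(1+\varepsilon)r_i$ for all $i$, stop. Otherwise choose a violating index $i$ with least $r_i$, and branch over the $k$ servers to which $(p_i,r_i)$ can be sent. Explore this tree to depth $kN$, discarding a branch when a server fails. If no node gives a solution, report infeasibility. The cost bound follows from Theorem 3.1.

Suppose that there are $x_j^*\in S_j$ and an assignment $j(i)$ with $\|x^*_{j(i)}-p_i\|_1\le r_i$ for all $i$. Follow the branch that always sends $(p_i,r_i)$ to server $j(i)$. When $i$ is chosen, let $l$ have the least radius among the indices assigned to $j(i)$. If $r_l<r_i$, then $l$ is not violating at that moment, so

$$(1+\varepsilon)r_i<\delta_i\le\delta_l+\|p_l-p_i\|_1\le(2+\varepsilon)r_l+r_i .$$

Hence all radii sent to this server lie in $[r_l,3r_l/\varepsilon]$. By Lemma 4.1, no server fails on this branch, and it reaches a solution after at most $kN$ requests. $\square$

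We now consider the problem of [17] with $k$ facilities,

$$(P_{h,a}^k)\qquad\inf_{x_j\in S_j}\ \max_{1\le i\le n}\{h_i(\delta_i)+a_i\}.$$

Here $a_i\in\mathbb R$, and $h_i:\mathbb R_+\to\mathbb R_+$ is an increasing bijection whose inverse can be evaluated. Convexity of $h_i$ is not needed. We denote the optimal value by $v(P^k_{h,a})$.

**Corollary 4.1.** *Let $V$ be the objective value of a given feasible solution, let $a=\max_ia_i$ and let $\eta>0$. With at most $\lceil\log_2(1+(V-a)/\eta)\rceil$ applications of Theorem 4.1 one finds feasible facilities such that*

$$\max_i\Big\{h_i\Big(\frac{\delta_i}{1+\varepsilon}\Big)+a_i\Big\}\le v(P^k_{h,a})+\eta .\tag{8}$$

*If $h_i(s)=w_is^{\beta_i}$ with $w_i>0$ and $0<\beta_i\le\beta$, and all $a_i\ge0$, their objective value is at most $(1+\varepsilon)^\beta\big(v(P^k_{h,a})+\eta\big)$.*

**Proof.** Bisect the interval $[a,V]$ until its length is at most $\eta$. At a midpoint $t$, use the radii $r_i=h_i^{-1}(t-a_i)$. A report of infeasibility shows $v(P^k_{h,a})\ge t$, and $t$ becomes the lower endpoint. Otherwise we obtain facilities for which the left-hand side of (8) is at most $t$, and $t$ becomes the upper endpoint. This proves (8). The last claim follows from $h_i((1+\varepsilon)s)\le(1+\varepsilon)^\beta h_i(s)$. $\square$

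### 4.2 Monotone norm objectives and clustering of quantum states

Let $f$ be a norm on $\mathbb R^n$ which is increasing on $\mathbb R^n_+$. We assume an oracle that returns, for $\delta\in\mathbb R^n_+$, a vector $\alpha\in\mathbb R^n_+$ with

$$\alpha^T\delta=f(\delta),\qquad\alpha^Tz\le f(z)\quad\forall z\in\mathbb R_+^n.$$

The positive part of a subgradient has these properties. The following proof combines Lemma 4.1 with the sampling argument of [1].

**Theorem 4.2.** *(monotone norms) Let $v>0$ be given, and suppose that some feasible facilities have a distance vector $\delta^*$ with $f(\delta^*)\le v$. There is a randomized algorithm which, with probability at least $1/2$, finds feasible facilities with $f(\delta)\le(1+2\varepsilon)v$. The number of operations and oracle calls is at most*

$$\exp\big(O(k\varepsilon^{-2}\log^6(2k/\varepsilon))\big)\cdot\operatorname{poly}(n,d),$$

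*where the degree of the polynomial is an absolute constant.*

**Proof.** Let $\chi_i(r)$ be the indicator vector of $\{l:\|p_l-p_i\|_1\le r\}$. From the pairwise distances compute

$$U_i=\min\{r>0:\ r\,f(\chi_i(r))\ge v\}.$$

Since $f(\delta^*)\le v$, some $p_l$ within distance $U_i$ of $p_i$ has $\delta_l^*\le U_i$. Thus $\delta_i^*\le2U_i$.

Use one server for each $S_j$, and repeat the following step.

1. If $\delta_i>4U_i$ for some $i$, choose such an $i$ with least $U_i$ and put $r=2U_i$.
2. Otherwise stop if $f(\delta)\le(1+2\varepsilon)v$. If not, draw $i$ with probability $\alpha_i\delta_i/f(\delta)$ and put $r=\delta_i/(1+\varepsilon)$.
3. Send $(p_i,r)$ to a uniformly random server.

For each $i$, fix a facility $j(i)$ of the comparison solution at distance $\delta_i^*$ from $p_i$. Call a step *good* if the request goes to server $j(i)$ and

$$r\ge\delta_i^*,\qquad r\ge\frac{\varepsilon U_i}{4k}.\tag{9}$$

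We claim that, given the past, a step is good with probability at least $\varepsilon/(6k)$. In case 1, (9) always holds. In case 2, call $i$ *light* if $\delta_i<\varepsilon U_i/(2k)$. Group the light indices by a nearest current facility. Let $\chi$ be the indicator of one group, and let $i$ maximize $\delta_i$ in it. The group lies within distance $2\delta_i<U_i$ of $p_i$, so the definition of $U_i$ gives $f(\chi)\le v/U_i$. The group therefore contributes at most $\delta_iv/U_i\le\varepsilon v/(2k)$ to $\alpha^T\delta$.

All light indices together thus contribute at most $\varepsilon v/2$. The indices with $\delta_i<(1+\varepsilon)\delta_i^*$ contribute at most $(1+\varepsilon)v$. Every other index satisfies (9), and one of them is drawn with probability at least

$$1-\frac{1+3\varepsilon/2}{1+2\varepsilon}\ge\frac\varepsilon6 .$$

The correct server is chosen with probability $1/k$, which proves the claim.

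Next, let $(p_i,r)$ and $(p_l,r')$ be good requests to the same server, in either order of time. Consider the moment at which $(p_i,r)$ is issued. If $\delta_l>4U_l$, then case 1 applies and $r=2U_i\le2U_l\le8kr'/\varepsilon$. Otherwise

$$(1+\varepsilon)r\le\delta_i\le4U_l+r+r'\le r+17kr'/\varepsilon .$$

In both cases $r\le17kr'/\varepsilon^2$.

Put $N=N(\varepsilon,17k/\varepsilon^2)$. By Lemma 4.1, a run consisting of good steps has no failure and contains at most $kN$ requests. Hence a run stops successfully within $kN$ requests with probability at least $(\varepsilon/(6k))^{kN+1}$. We perform $\lceil(6k/\varepsilon)^{kN+1}\rceil$ independent runs, abandoning each on failure or when it exceeds $kN$ requests. This gives the stated probability and cost. $\square$

**Corollary 4.2.** *Let $p_1,\dots,p_n$ be quantum states, and let the $k$ centers range over all quantum states. The $k$-center, $k$-median and $k$-means problems in trace distance can be approximated within a factor $1+\varepsilon$ using*

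$$\exp\big(O(k\varepsilon^{-2}\log^6(2k/\varepsilon))\big)\cdot\operatorname{poly}(n,d)$$

*operations. The algorithm for $k$-center is deterministic. The other two succeed with probability at least $1/2$.*

**Proof.** Example 2.1 supplies the nearest point oracle. The objectives are $\|\delta\|_{\ell_\infty}$, $\|\delta\|_{\ell_1}$ and the square of $\|\delta\|_{\ell_2}$.

The farthest point algorithm [10] selects at most $k$ demand points, with some covering radius $r$. If $r=0$, they are optimal. Otherwise it exhibits $k+1$ demand points at mutual distances at least $r$. The minimum of each of the three norms then lies in $[r/2,nr]$.

Try the values $v=(1+\varepsilon)^ir/2$, $i=0,1,\dots$, up to the first that is at least $nr$. Use Theorem 4.1 with all radii equal to $v$ for $k$-center, and Theorem 4.2 for the other two problems. Keep the best solution found. One trial value lies between the minimum and $1+\varepsilon$ times the minimum, so the claim follows after dividing $\varepsilon$ by a suitable constant. $\square$

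## References

[1] F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma, J. Spoerhase: *Parameterized Approximation Schemes for Clustering with General Norm Objectives.* Proceedings of FOCS, 2023; arXiv:2304.03146.

[2] S. Arora, S. Kale: *A Combinatorial, Primal-Dual Approach to Semidefinite Programs.* Journal of the ACM 63(2), 2016.

[3] W. Arveson: *Notes on Extensions of C\*-Algebras.* Duke Mathematical Journal 44, 329-355, 1977.

[4] M. Bădoiu, S. Har-Peled, P. Indyk: *Approximate Clustering via Core-Sets.* Proceedings of STOC, 250-257, 2002.

[5] R. Brandenberg, S. König: *No Dimension-Independent Core-Sets for Containment under Homothetics.* Discrete & Computational Geometry 49, 3-21, 2013.

[6] E. Carlen: *Trace Inequalities and Quantum Entropy: An Introductory Course.* Contemporary Mathematics 529, 73-140, 2010.

[7] N. Cesa-Bianchi, G. Lugosi: *Prediction, Learning, and Games.* Cambridge University Press, 2006.

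[8] A. Cutkosky: *Combining Online Learning Guarantees.* Proceedings of COLT, 2019.

[9] A. Cutkosky, F. Orabona: *Black-Box Reductions for Parameter-Free Online Learning in Banach Spaces.* Proceedings of COLT, 2018.

[10] T. F. Gonzalez: *Clustering to Minimize the Maximum Intercluster Distance.* Theoretical Computer Science 38, 293-306, 1985.

[11] G. Ivanov: *On Banach Spaces with the Helly Approximation Property.* arXiv:2603.22743, 2026.

[12] S. M. Kakade, S. Shalev-Shwartz, A. Tewari: *Regularization Techniques for Learning with Matrices.* Journal of Machine Learning Research 13, 1865-1890, 2012.

[13] A. Kumar, Y. Sabharwal, S. Sen: *Linear-Time Approximation Schemes for Clustering Problems in Any Dimensions.* Journal of the ACM 57(2), 2010.

[14] P. Kumar, E. A. Yıldırım: *An Algorithm and a Core Set Result for the Weighted Euclidean One-Center Problem.* INFORMS Journal on Computing 21(4), 614-629, 2009.

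[15] N. Srebro, K. Sridharan, A. Tewari: *On the Universality of Online Mirror Descent.* Advances in Neural Information Processing Systems 24, 2011.

[16] K. Tsuda, G. Rätsch, M. K. Warmuth: *Matrix Exponentiated Gradient Updates for On-line Learning and Bregman Projection.* Journal of Machine Learning Research 6, 995-1018, 2005.

[17] G. Wanka, O. Wilfer: *Duality Results for Nonlinear Single Minimax Location Problems via Multi-Composed Optimization.* Preprint 2016-2, Fakultät für Mathematik, Technische Universität Chemnitz, 2016.

[18] A. Winter: *Coding Theorem and Strong Converse for Quantum Channels.* IEEE Transactions on Information Theory 45, 2481-2485, 1999.
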